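# A Three-Parameter Limit for Smooth Conformal Flows Trained with a Fixed Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction intervals can be localized by passing the conformity score through an input-dependent monotone map, or flow. Colombo (2024) trains flows with one parameter per input by maximum likelihood under an arbitrary target distribution, and suggests extending the scheme to richer flows. We determine how far this extension can go.

We consider smooth classes with $k$ non-redundant parameters per input and no score value on which all maps agree. Each input is fitted from its own conditional distribution, as in population likelihood training with a fixed target. Such training can make the score independent of the input whenever the class allows it if and only if the class is, in suitable coordinates, one of three groups. In particular, $k\le3$.

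For $k\ge4$, under a standard growth bound, every such rule has a worst-case conditional coverage gap of at least $1/(2k+2)$ over $k+1$ equally spaced confidence levels. This holds with two inputs, unlimited data, and a conditionally valid flow in the class. An explicit class attains the constant. For analytic classes, learning fewer than $k-3$ parameters of the target does not restore independence at non-degenerate likelihood maximizers.

## 1 Introduction

A prediction interval is calibrated if it contains the label with the stated probability. Conformal Prediction (CP) guarantees this on average over the inputs (Vovk et al., 2005). Given a regression model $f$, it computes the scores $A=|Y-f(X)|$ on a calibration set and accepts the labels whose score falls below a sample quantile. If the distribution of $A$ depends on $X$, the coverage at a given input may be far from the nominal level.

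Colombo (2024) replaces $A$ with $B=b(A,X)$, where $b$ increases in $A$. The map is trained as a Normalizing Flow, by maximizing the likelihood of $B$ under a *target* distribution. If $B$ is independent of $X$, the flow is called *exact*, and CP is conditionally valid at every confidence level (Corollary 2.6 there).

Exactness does not require $B$ to follow the target, because CP calibrates away any distribution that all inputs share. That paper accordingly treats the target as arbitrary. Its trained models all rescale $A$ by one number per input, and it proposes more general monotone flows as the next step.

### 1.1 Outline

We ask the following question.

> *Suppose a class contains an exact flow. For which classes does training find one when the target is chosen without knowing the data?*

With a fixed target and parameters that depend freely on the input, the likelihood splits into one problem per input. We call any training method with this property a *local rule*. For the smooth classes of Assumption 2.1, we prove four results.

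1. A local rule that always finds an exact flow exists only for the translation, affine and projective groups of the line, up to fixed changes of coordinates. They have one, two and three parameters (Theorem 2.4).
2. If $k\ge4$ and the class satisfies a growth bound, no local rule achieves conditional coverage at $k+1$ levels on all such problems. For equally spaced levels, the worst-case gap is at least $1/(2k+2)$ (Theorem 2.6).
3. Both numbers are optimal. One class serves any $k$ levels without error and attains the gap $1/(2k+2)$ (Theorem 2.7).
4. For analytic classes, at least $k-3$ parameters of a regular target family must be learned to remove the obstruction (Theorem 2.8 and Corollary 2.9).

### 1.2 An example

Let $Z=\log A$ and $X\in\{0,1\}$. Given $X=x$, let $Z$ be normal with mean $\mu_x$ and variance $11\mu_x$, where $\mu_0=1$ and $\mu_1=10$. Consider the class
$$b_\theta(z)=(z-\theta)/\sqrt\theta,\qquad\theta>0 .$$
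The choice $\theta(x)=\mu_x$ is exact, since it gives $B\sim\mathcal N(0,11)$ at both inputs.

Under a standard normal target, the population likelihood is maximized when $\theta(x)^2+\theta(x)=\mathrm E(Z^2\mid X=x)$. It selects $\theta(0)=3$ and $\theta(1)=14$. The transformed scores then follow $\mathcal N(-2/\sqrt3,\,11/3)$ and $\mathcal N(-4/\sqrt{14},\,110/14)$. If input 1 is rare, its coverage at nominal level $0.90$ is about $0.80$.

Enlarging the class to all increasing affine maps repairs this example. Our results show that such a repair is unavailable beyond three parameters.

## 2 Theory

We work with $Z=\log A$, which leaves the intervals unchanged. Distributions are identified with their distribution functions, and $\mathcal P$ is the set of those that are continuous and strictly increasing on $\mathbb R$. We write $bc$ for $b\circ c$, and $b_\#P=P\circ b^{-1}$ for the distribution of $b(Z)$ when $Z\sim P$. For increasing bijections $b,c$ of $\mathbb R$ and $P\in\mathcal P$,
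$$b_\#P=c_\#P\quad\Longrightarrow\quad b=c.\tag{1}$$
All proofs are in Section 6.

### 2.1 Flow classes

A class is a family $\mathcal F=\{b_\theta:\theta\in\Theta\}$ of increasing bijections of $\mathbb R$. The following is assumed throughout.

**Assumption 2.1.** The set $\Theta\subseteq\mathbb R^k$ is open and connected, $b_\theta(z)$ is $C^\infty$ in $(\theta,z)$, and $b_\theta'(z)>0$. Moreover:

1. No parameter is redundant: for each $\theta$, the functions $\partial_{\theta_1}b_\theta,\dots,\partial_{\theta_k}b_\theta$ are linearly independent.
2. No score is frozen: for each $z$, the map $\theta\mapsto b_\theta(z)$ is not constant.

The class is *analytic* if $b_\theta(z)$ is real analytic in $(\theta,z)$. The quantitative lower bound also uses a growth condition.

**Assumption 2.2.** There is a constant $C$ such that, for any $n$ points $(z_j,s_j)\in\mathbb R^2$, the vector $(\mathbf 1\{b_\theta(z_j)\le s_j\})_{j=1}^n$ takes at most $Cn^k$ values as $\theta$ varies.

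This bound holds for every $k$-parameter family definable in an o-minimal structure (Aschenbrenner et al., 2016). By Wilkie (1996), that covers classes built with finitely many arithmetic operations, exponentials, logarithms, case distinctions and inversions.

### 2.2 Local rules

A *problem* consists of a finite input space, probabilities $\pi_x>0$, and conditional score distributions $P_x\in\mathcal P$. Finite input spaces suffice for our lower bounds and avoid questions of measurability.

A flow assigns a parameter $\theta(x)$ to each input. Put
$$G_x=(b_{\theta(x)})_\#P_x,\qquad G=\sum_x\pi_xG_x .$$
As the calibration set grows, the conformal threshold at level $\tau=1-\alpha$ converges to $G^{-1}(\tau)$. The coverage at $x$ therefore converges to
$$\mathrm{cov}_x(\tau)=G_x(G^{-1}(\tau)).$$
The flow is exact if all the $G_x$ coincide or, equivalently, if $\mathrm{cov}_x(\tau)=\tau$ for all $x$ and $\tau$. A problem is *realizable* if some flow from the class is exact.

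A *local rule* is any map $T:\mathcal P\to\mathcal F$, and it uses $T(P_x)$ at input $x$. No continuity or computability is required. For a target density $u$, Colombo's objective is, up to a constant, $\sum_x\pi_x\,\ell(b_{\theta(x)};P_x)$, where
$$\ell(b;P)=\mathrm E_{Z\sim P}\big[\log u(b(Z))+\log b'(Z)\big].\tag{2}$$
Maximizing it over unrestricted $\theta(\cdot)$ is a local rule, once a convention is fixed at each $P$ without a unique maximizer. So is minimizing any other pointwise loss, such as a squared or pinball loss.

For a set of levels $S\subseteq(0,1)$, the best worst-case gap is
$$\Gamma_S(\mathcal F)=\inf_{T}\ \sup_{\text{realizable problems}}\ \max_x\ \sup_{\tau\in S}\ |\mathrm{cov}_x(\tau)-\tau| .$$

### 2.3 Exact training

Consider the three groups
$$\begin{aligned}
\mathcal G_1&=\{z\mapsto z+\beta\},\\
\mathcal G_2&=\{z\mapsto\lambda z+\beta:\ \lambda>0\},\\
\mathcal G_3&=\{z\mapsto z+\beta+2\operatorname{Arg}(1-we^{-iz}):\ w\in\mathbb C,\ |w|<1\},
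\end{aligned}$$
where $\beta\in\mathbb R$. An element $g\in\mathcal G_3$ satisfies
$$e^{ig(z)}=e^{i\beta}\,\frac{e^{iz}-w}{1-\bar we^{iz}}.\tag{3}$$
Thus $\mathcal G_3$ is the group of lifts to $\mathbb R$ of the orientation-preserving Möbius maps of the circle.

A *$k$-parameter group class* is a set $\psi\,\mathcal G_k\,\chi$, where $k\le3$ and $\psi,\chi$ are fixed increasing bijections of $\mathbb R$. To recognize these classes, define
$$W_\theta=\operatorname{span}\{(\partial_{\theta_j}b_\theta)\circ b_\theta^{-1}:1\le j\le k\},\qquad H=\bigcap_\theta W_\theta .$$
The $k$-dimensional space $W_\theta$ describes how small changes of the parameter move the transformed score.

**Lemma 2.3.**

(a) *If $\mathcal F$ is analytic, then $\dim H\le3$.*

(b) *If $W_\theta$ does not depend on $\theta$, then $k\le3$ and $\mathcal F$ is contained in a $k$-parameter group class. It equals such a class if, in addition, $\mathcal Fc^{-1}$ is a group for some $c\in\mathcal F$.*

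(c) *If $W_\theta$ depends on $\theta$, there are $a_1<\dots<a_{k+1}$ such that*
$$\{(g(a_1),\dots,g(a_{k+1})):g\in\mathcal F^{-1}\mathcal F\}\tag{4}$$
*has nonempty interior in $\mathbb R^{k+1}$.*

**Theorem 2.4.** *There is a local rule that is exact on every realizable problem if and only if $k\le3$ and $\mathcal F$ is a $k$-parameter group class.*

Apart from a small floor on the scale and a fixed output map, the trained models of Colombo (2024) are $\mathcal G_1$. Within Assumption 2.1, exactly two larger parameter counts keep this guarantee.

### 2.4 Non-exact training

For $S=\{\tau_1<\dots<\tau_{k+1}\}\subset(0,1)$, let
$$\Delta_S=\min\Big\{\tau_1,\ 1-\tau_{k+1},\ \min_i\frac{\tau_{i+1}-\tau_i}2\Big\}.$$
The equally spaced levels $S_*=\{\frac{2i-1}{2k+2}\}_{i=1}^{k+1}$ have $\Delta_{S_*}=\frac1{2k+2}$.

In case (c) of Lemma 2.3, the score distributions at two inputs of a realizable problem can differ in $k+1$ independent directions. Once the map at the first input is chosen, only $k$ parameters remain to compensate. The next lemma makes this count quantitative.

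**Lemma 2.5.** *Suppose Assumption 2.2 holds and $W_\theta$ depends on $\theta$. Let $0<\Delta<\Delta_S$ and $\epsilon>0$. There are a distribution $P_0$ and a nonempty finite family $(P_y)$, all with smooth positive densities, such that:*

1. *every pair $(P_0,P_y)$ is realizable;*
2. *for every $s\in\mathbb R^{k+1}$, at most a fraction $\epsilon$ of the indices $y$ admit a map $c\in\mathcal F$ with*
$$|(c_\#P_y)(s_i)-\tau_i|\le\Delta\quad\text{for all }i.\tag{5}$$

**Theorem 2.6.** *Suppose Assumption 2.2 holds and $\mathcal F$ is not contained in a $k$-parameter group class. The latter is automatic for $k\ge4$.*

(a) *For every set $S$ of $k+1$ levels, $\Gamma_S(\mathcal F)\ge\Delta_S$. In particular,*
$$\Gamma_{(0,1)}(\mathcal F)\ \ge\ \Gamma_{S_*}(\mathcal F)\ \ge\ \frac1{2k+2}.$$
*Problems with two inputs and smooth positive densities suffice.*

(b) *Let $0<\delta<1/(4k+4)$. For every local rule, there is a realizable problem with two equally likely inputs on which $\mathrm{cov}_x(\tau)<\tau-\delta$ for some $x$ and $\tau$.*

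(c) *Suppose instead that the map at input 0 is computed from the scores observed at that input in a training sample of any fixed size, and that the map at input 1 is chosen from $\mathcal F$ in any way. For every $\epsilon>0$, there is such a problem on which the conclusion of (b) holds with probability at least $1-\epsilon$.*

Neither the number of levels nor the constant in (a) can be improved.

**Theorem 2.7.** *For every $k$, there is a class $\mathcal Q_k$ satisfying Assumptions 2.1 and 2.2 such that*
$$\Gamma_S(\mathcal Q_k)=0\ \text{ whenever }|S|=k,\qquad\Gamma_{S_*}(\mathcal Q_k)\le\frac1{2k+2},\qquad\Gamma_{(0,1)}(\mathcal Q_k)\le\frac1{k+1}.$$
*The same bounds hold when non-realizable problems are included.*

For $k\ge4$, the minimum of $\Gamma_{S_*}$ over the classes satisfying both assumptions is therefore exactly $1/(2k+2)$. Knowing that the class contains an exact flow does not lower this value.

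### 2.5 Learned targets

One may try to avoid the obstruction by learning $r$ parameters of the target from all inputs together. Training is then no longer local. For a given $P_0$, however, the fitted parameter at input 0 typically ranges over an $r$-dimensional set.

Call a set *$r$-rectifiable* if countably many Lipschitz images of subsets of $\mathbb R^r$ cover it. Given $P_0\in\mathcal P$, each $\vartheta=(\theta_0,\dots,\theta_k)\in\Theta^{k+1}$ defines a realizable problem with arbitrary weights and
$$P_x=(b_{\theta_x}^{-1}b_{\theta_0})_\#P_0,\qquad x=0,\dots,k.\tag{6}$$

**Theorem 2.8.** *Let $\mathcal F$ be analytic, let $P_0\in\mathcal P$, and let $\mathcal C\subseteq\Theta$ be $r$-rectifiable with $0\le r<k-3$. For Lebesgue-almost every $\vartheta$, no exact flow for (6) has $\theta(0)\in\mathcal C$.*

*The count is optimal. For each $k\ge4$, there are an analytic class and a $(k-3)$-rectifiable set $\mathcal C$ such that every realizable problem has an exact flow with $\theta(0)\in\mathcal C$.*

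**Corollary 2.9.** *Let $\mathcal F$ be analytic and $P_0\in\mathcal P$. Let the target be $u_\eta$, with $\eta$ in an open subset of $\mathbb R^r$ and $r<k-3$. Suppose that $L(\theta,\eta)=\ell(b_\theta;P_0)$, computed with target $u_\eta$, is $C^2$. For almost every problem (6), no joint likelihood maximizer $(\theta(\cdot),\eta)$ with nonsingular $\nabla_\theta^2L(\theta(0),\eta)$ is exact.*

Here $P_0$ may be any distribution meeting these conditions, so the failure is not confined to the distributions constructed in Lemma 2.5.

## 3 Implementation

This section gives the constructions behind the positive results. We report no experiments.

### 3.1 Group models

Call the distribution of $B$ *normalized*

- for $\mathcal G_1$, if its median is $0$;
- for $\mathcal G_2$, if its median is $0$ and its upper quartile is $1$;
- for $\mathcal G_3$, if its median is $0$ and $\mathrm E\,e^{iB}=0$.

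The rule in Theorem 2.4 selects the unique $g\in\mathcal G_k$ for which $g_\#P_x$ is normalized. In terms of the original score, $\mathcal G_1$ rescales $A$, and $\mathcal G_2$ also raises it to an input-dependent power.

Likelihood training works on these groups for any target, provided its maximizer exists and is unique. Indeed, $\log g'$ is bounded for $g\in\mathcal G_k$, and
$$\ell(hg;P)=\ell(h;g_\#P)+\mathrm E_P\log g'(Z).$$
If $(g_x)_\#P_x=U$ for all $x$, and $h$ is the maximizer for $U$, then $hg_x$ is the maximizer for $P_x$. The resulting flow is exact.

### 3.2 Quantile matching

Let $e(t)=e^{-1/t}$ for $t>0$ and $e(t)=0$ otherwise, and let $\omega(t)=e(t)/(e(t)+e(1-t))$. For $\theta_1<\dots<\theta_k$, put $d_j=\theta_{j+1}-\theta_j$ and $\kappa=(1+\sum_j1/d_j)^{-1}$. The class $\mathcal Q_k$ is defined by
$$b_\theta^{-1}(s)=\theta_1+\kappa(s-1)+\sum_{j=1}^{k-1}(d_j-\kappa)\,\omega(s-j).\tag{7}$$
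Given levels $u_1<\dots<u_k$, the rule in Theorem 2.7 sets $\theta_j(x)=P_x^{-1}(u_j)$.

### 3.3 A four-parameter model

A familiar way to adjust location, scale, skewness and tails is the transformation of Johnson (1949),
$$b(z)=\beta+\lambda\operatorname{arsinh}y,\qquad y=(z-\mu)/\sigma,\qquad\lambda,\sigma>0 .$$
Its parameter derivatives are nonzero multiples of $1$, $\operatorname{arsinh}y$, $(1+y^2)^{-1/2}$ and $y(1+y^2)^{-1/2}$. These are linearly independent, and both assumptions hold.

By Theorem 2.6, every local rule for this class has a worst-case gap of at least $0.1$ over the levels $0.1,0.3,0.5,0.7,0.9$, on problems that the class can solve exactly.

## 4 Related work

**Score transformations.** Rescaled scores go back at least to Papadopoulos et al. (2008). Dewolf et al. (2023) and Colombo (2024) show that independence of score and input gives conditional validity. Laplante (2026) proves the converse when validity is required at all levels and sample sizes. Plassier et al. (2025) match one conditional quantile, and Section 3.2 applies that idea to $k$ quantiles.

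Colombo's Theorem 2.7 and Laplante's Theorem 2 bound the coverage gap from above by a discrepancy between the trained and ideal transformations. Theorem 2.6 shows that, for local rules, the gap can persist with unlimited data and an exact flow in the class. We are not aware of an earlier lower bound of this kind.

**Impossibility of conditional coverage.** The negative results of Vovk (2012), Lei and Wasserman (2014) and Barber et al. (2021) come from having finitely many samples on a rich input space. Our lower bound holds on two inputs with known distributions. It concerns the training scheme, and separate calibration at each input would avoid it.

**Pseudo-likelihood and groups.** The closest statistical work is by Newey and Steigerwald (1997) and Gouriéroux et al. (2019). They show that location-scale structure, and more generally group structure, makes pseudo-maximum likelihood consistent under a misspecified error distribution. The sufficiency in Theorem 2.4 and the likelihood argument in Section 3.1 follow that principle. Our contributions are the necessity, the sharp cost in coverage, and the number of target parameters to be learned.

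**Mathematical tools.** Parts (a) and (b) of Lemma 2.3 use Lie's classical arguments; see Ghys (2001). Brillinger (1963) used Lie theory to characterize invariant statistical models. The normalization for $\mathcal G_3$ is the barycenter of Douady and Earle (1986). The alternative between group structure and expansion is in the spirit of Elekes and Szabó (2012).

## 5 Discussion and limitations

Marginal validity is never affected. The obstruction concerns conditional validity at several levels at once, since one parameter can serve a single level known in advance.

The constant $1/(2k+2)$ is exact for $S_*$. Over all levels, we locate the best gap for $k\ge4$ only between $1/(2k+2)$ and $1/(k+1)$. The hard distributions in Theorem 2.6 have sharp peaks, and part (a) uses a rare input. Theorem 2.8 needs neither feature, but gives no numerical gap.

Assumption 2.1 excludes splines that are only piecewise smooth. Its last condition excludes products of groups acting on disjoint intervals, which can have any dimension. Restricting the function $\theta(\cdot)$ or learning the target nonparametrically couples the inputs, and our lower bounds do not cover those methods.

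## 6 Proofs

Besides the growth bound cited after Assumption 2.2, we use three published results.

- **Palais (1957).** A finite-dimensional Lie algebra of complete smooth vector fields is the algebra of a smooth, faithful action of a connected Lie group.
- **Lie's classification** (Ghys, 2001, Section 4.1). A connected $d$-dimensional Lie group acting smoothly, faithfully and transitively on $\mathbb R$ has $d\le3$ and is conjugate to $\mathcal G_d$ by a homeomorphism. The homeomorphism can be taken increasing, because conjugation by $z\mapsto-z$ preserves each $\mathcal G_d$.
- **Douady and Earle (1986).** For an atomless probability measure $\nu$ on the unit circle, there is a unique $w$ with $|w|<1$ and $\int\frac{\zeta-w}{1-\bar w\zeta}\,d\nu(\zeta)=0$.

By Assumption 2.1, directions $v\in\mathbb R^k$ at $\theta$ correspond bijectively to fields $\xi\in W_\theta$ through $\sum_jv_j\partial_{\theta_j}b_\theta=\xi\circ b_\theta$. Let $g=b_\theta^{-1}b_\phi$, and move $\phi$ and $\theta$ in the directions corresponding to $\xi\in W_\phi$ and $\zeta\in W_\theta$. Differentiating $b_\theta(g(z))=b_\phi(z)$ gives
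$$\dot g(z)=\frac{(\xi-\zeta)(b_\phi(z))}{b_\theta'(g(z))}.\tag{8}$$

**Proof of Lemma 2.3.**

*Step 1: $H$ is closed under the bracket $[\xi,\zeta]=\xi\zeta'-\zeta\xi'$.* For $\xi\in H$, there is a unique vector field $D_\xi=\sum_jv_j(\theta)\partial_{\theta_j}$ on $\Theta$ with $D_\xi b_\theta=\xi\circ b_\theta$. It is smooth: near any parameter, we can solve for $v$ at $k$ points $z_l$ where the matrix $(\partial_{\theta_j}b_\theta(z_l))$ is invertible.

For $\xi,\zeta\in H$, the chain rule gives
$$(D_\xi D_\zeta-D_\zeta D_\xi)\,b_\theta=[\xi,\zeta]\circ b_\theta .$$
The operator on the left is a vector field on $\Theta$. Hence $[\xi,\zeta]\in W_\theta$ for every $\theta$.

*Step 2: if no nonzero element of $H$ vanishes to infinite order at $0$, then $\dim H\le3$.* Let $d=\dim H\ge2$. Elimination on Taylor series gives a basis with orders of vanishing $n_1<\dots<n_d$ at $0$. Every nonzero element of $H$ has one of these orders.

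The bracket of fields of distinct orders $p$ and $q$ has order exactly $p+q-1$. Hence $n_{d-1}+n_d-1\le n_d$, so $n_{d-1}\le1$ and $d\le3$. A nonzero analytic function on $\mathbb R$ has finite order at $0$, which proves (a).

*Step 3: part (b).* Now $W_\theta=H$ for all $\theta$. Fix any $c=b_{\theta_0}\in\mathcal F$.

The fields in $H$ have no common zero. If they all vanished at $s$, then $\theta\mapsto b_\theta^{-1}(s)$ would have zero gradient. Its constant value would be a frozen score.

The fields in $H$ are complete. Given $\xi\in H$, let $\theta(t)$, $|t|<t_0$, be an integral curve of $D_\xi$ through $\theta_0$. For every $s$, the function $y(t)=b_{\theta(t)}(c^{-1}(s))$ solves $\dot y=\xi(y)$ with $y(0)=s$. The existence time is uniform in $s$, so $\xi$ is complete. This also shows that
$$\exp(t\xi)\in\mathcal Fc^{-1}\quad\text{for }|t|<t_0.\tag{9}$$

By Palais's theorem, $H$ integrates to a connected $k$-dimensional group $\mathcal G$ of diffeomorphisms. Its orbits are open because $H$ has no common zero, so it is transitive. Lie's classification gives $k\le3$ and $\mathcal G=\psi\mathcal G_k\psi^{-1}$.

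Join $\theta_0$ to any $\theta$ by a smooth path. Along it, the maps $b_{\theta(t)}c^{-1}$ form the flow of a time-dependent field in $H$. The corresponding right-invariant equation on $\mathcal G$ has a solution along the whole path, and by uniqueness the two flows agree. Thus $\mathcal Fc^{-1}\subseteq\mathcal G$, that is, $\mathcal F\subseteq\psi\mathcal G_k\chi$ with $\chi=\psi^{-1}c$.

If $\mathcal Fc^{-1}$ is a group, then by (9) it contains all the one-parameter subgroups of $\mathcal G$. These generate $\mathcal G$, so equality holds.

*Step 4: part (c).* Choose $\phi,\theta$ with $W_\phi\ne W_\theta$. Then $\dim(W_\phi+W_\theta)\ge k+1$. Hence there are points $t_1<\dots<t_{k+1}$ at which evaluation maps $W_\phi+W_\theta$ onto $\mathbb R^{k+1}$.

Put $a_i=b_\phi^{-1}(t_i)$. By (8), the map $(\phi',\theta')\mapsto(b_{\theta'}^{-1}b_{\phi'}(a_i))_i$ has a surjective differential at $(\phi,\theta)$. Its image is the set (4), which therefore has nonempty interior. $\square$

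**Proof of Theorem 2.4.**

*Sufficiency.* First let $\mathcal F=\mathcal G_k$. Each $P\in\mathcal P$ is normalized, in the sense of Section 3.1, by exactly one element $T(P)\in\mathcal G_k$. This is immediate for $k=1,2$. For $k=3$, the distribution of $e^{iZ}$ is atomless, so (3) and the Douady–Earle theorem determine $w$. The median then determines $\beta$.

Suppose $(g_x)_\#P_x=U$ for all $x$, with $g_x\in\mathcal G_k$. The map $T(U)g_x$ belongs to $\mathcal G_k$ and normalizes $P_x$, so it equals $T(P_x)$. Hence $T(P_x)_\#P_x=T(U)_\#U$ for all $x$. For $\mathcal F=\psi\mathcal G_k\chi$, use the rule $P\mapsto\psi\,T(\chi_\#P)\,\chi$.

*Necessity.* Let $T$ be exact on all realizable problems. Let $P_0$ be standard normal and put $c=T(P_0)$. For any $\phi,\theta$, the pair consisting of $P_0$ and $P_1=(b_\theta^{-1}b_\phi)_\#P_0$ is realizable. Exactness and (1) give $T(P_1)b_\theta^{-1}b_\phi=c$, that is,
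$$b_\phi^{-1}b_\theta=c^{-1}T(P_1).$$
So $\mathcal K=c^{-1}\mathcal F$ satisfies $\mathcal K^{-1}\mathcal K=\mathcal F^{-1}\mathcal F\subseteq\mathcal K$. Therefore $\mathcal K$ is a group, and so is $\mathcal Fc^{-1}=c\mathcal Kc^{-1}$.

The same inclusion places every set (4) inside the image of the smooth map $\theta\mapsto(c^{-1}b_\theta(a_i))_i$. Since $\Theta$ has dimension $k$, this image is null in $\mathbb R^{k+1}$. By Lemma 2.3(c), $W_\theta$ does not depend on $\theta$. Lemma 2.3(b) completes the proof. $\square$

**Proof of Lemma 2.5.** Put $m=k+1$. By Lemma 2.3(c), a set of the form (4) contains a cube $\prod_{i=1}^m[q_i,q_i+\rho]$ with $\rho>0$. Choose an integer $n\ge Cm^k/\epsilon$ and cut the cube into $n^m$ congruent cells. For each cell center $y$, choose $g_y\in\mathcal F^{-1}\mathcal F$ with $g_y(a_i)=y_i$ for all $i$.

There are finitely many maps $g_y$. We can therefore choose $h>0$ so that the intervals $I_i=[a_i-h,a_i+h]$ are disjoint and
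$$|g_y(z)-y_i|<\frac{\rho}{2n}\quad\text{for all }y,\ i\text{ and }z\in I_i.\tag{10}$$
Since $\Delta<\Delta_S$, the intervals $[\tau_i-\Delta,\tau_i+\Delta]$ are disjoint subsets of $(0,1)$. So there is a distribution $P_0$ with a smooth positive density such that
$$P_0(a_i\pm h)=\tau_i\pm\Delta\quad\text{for all }i.$$
Let $P_y=(g_y)_\#P_0$. Writing $g_y=b_\theta^{-1}b_\phi$, we have $(b_\theta)_\#P_y=(b_\phi)_\#P_0$. This proves the first claim.

Fix $s$ and suppose that $c$ and $y$ satisfy (5). We have $(c_\#P_y)(s_i)=P_0(g_y^{-1}c^{-1}(s_i))$, and $P_0$ is strictly increasing. Hence $c^{-1}(s_i)\in g_y(I_i)$ for every $i$. By (10), the point $(c^{-1}(s_i))_i$ lies in the interior of the cell centered at $y$.

That cell is determined by the $mn$ indicators
$$\mathbf 1\{q_i+j\rho/n\le c^{-1}(s_i)\}=\mathbf 1\{c(q_i+j\rho/n)\le s_i\},\qquad1\le i\le m,\ 1\le j\le n.$$
By Assumption 2.2, these take at most $C(mn)^k$ joint values as $c$ ranges over $\mathcal F$. The fraction of indices $y$ for which (5) can hold is thus at most
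$$\frac{C(mn)^k}{n^{m}}=\frac{Cm^k}{n}\le\epsilon.\qquad\square$$

**Proof of Theorem 2.6.** By Lemma 2.3(b), $W_\theta$ depends on $\theta$. Apply Lemma 2.5 with $\Delta<\Delta_S$ and $\epsilon<1$.

Given a local rule $T$, put $G_0=T(P_0)_\#P_0$ and $s_i=G_0^{-1}(\tau_i)$. Choose $y$ such that no $c\in\mathcal F$ satisfies (5). Give input 1 the distribution $P_y$, and let $G_1=T(P_y)_\#P_y$. Then, for some $i$,
$$|G_1(s_i)-G_0(s_i)|=|G_1(s_i)-\tau_i|>\Delta.\tag{11}$$
Neither $G_0$ nor $G_1$ depends on the input probabilities.

(a) Let $\pi_1\to0$. Then $G\to G_0$ uniformly, so $G^{-1}(\tau_i)\to s_i$ and $\mathrm{cov}_1(\tau_i)\to G_1(s_i)$. By (11), the gap exceeds $\Delta$ for small $\pi_1>0$. Finally, let $\Delta\uparrow\Delta_S$.

(b) Take $S=S_*$, $\Delta=2\delta$ and $\pi_0=\pi_1=1/2$. At the level $\tau=G(s_i)$, the two coverages are $G_0(s_i)$ and $G_1(s_i)$. Their mean is $\tau$ and they differ by more than $2\delta$, so the smaller is below $\tau-\delta$.

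(c) Keep the choices made in (b), and apply Lemma 2.5 with the given $\epsilon$. The vector $s$ is now random, but its distribution does not depend on $y$. Averaging the second claim of the lemma over $s$ gives an index $y$ for which, with probability at least $1-\epsilon$, no $c\in\mathcal F$ satisfies (5). On that event, (11) holds for some $i$ whichever map is used at input 1. The argument in (b) then applies. $\square$

**Proof of Theorem 2.7.** The function $\omega$ is smooth and nondecreasing. It equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Since $0<\kappa<d_j$, the right side of (7) has derivative at least $\kappa$ in $s$. It therefore defines a smooth family of increasing diffeomorphisms of $\mathbb R$.

Substitution gives $b_\theta(\theta_l)=l$. Differentiating this identity yields
$$(\partial_{\theta_j}b_\theta)(\theta_l)=-\mathbf 1\{j=l\}\,b_\theta'(\theta_l),$$
so no parameter is redundant. Adding $t$ to every $\theta_j$ replaces $b_\theta(z)$ with $b_\theta(z-t)$, so no score is frozen. Formula (7) uses only arithmetic, exponentials and case distinctions, so Assumption 2.2 holds.

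On any problem, the rule of Section 3.2 gives $G_x(j)=u_j$ for all $x$ and $j$. Hence $G(j)=u_j$ and $\mathrm{cov}_x(u_j)=u_j$, which proves the first claim.

Put $u_0=0$ and $u_{k+1}=1$. Since $\mathrm{cov}_x$ is increasing, a level $\tau\in[u_j,u_{j+1}]$ has $\mathrm{cov}_x(\tau)\in[u_j,u_{j+1}]$. Now take $u_j=j/(k+1)$. The gap is at most $1/(k+1)$ at every level. At the midpoints of these intervals, which form $S_*$, it is at most $1/(2k+2)$. $\square$

**Proof of Theorem 2.8.** Each $W_\theta$ has dimension $k$. Intersecting these spaces one at a time, we find $\vartheta^*=(\theta_0^*,\dots,\theta_k^*)$, possibly with repetitions, such that $\bigcap_xW_{\theta_x^*}=H$.

For $1\le x\le k$, put $g_x^\vartheta=b_{\theta_x}^{-1}b_{\theta_0}$. A direction at $\vartheta^*$ corresponds to fields $\xi_x\in W_{\theta_x^*}$ for $0\le x\le k$. By (8), it annihilates the differentials of all the functions $\vartheta\mapsto g_x^\vartheta(z)$ exactly when $\xi_0=\xi_1=\dots=\xi_k$. Such directions form a space of dimension $\dim H$, which is at most 3 by Lemma 2.3(a).

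We can therefore select $D=k(k+1)-3$ of these functions whose differentials at $\vartheta^*$ are independent. They define an analytic map $\Phi:\Theta^{k+1}\to\mathbb R^D$. Some $D\times D$ minor of its Jacobian is a nonzero analytic function on a connected domain. Thus $\Phi$ is a submersion outside a null set.

Suppose a flow with parameters $\hat\vartheta=(\hat\theta_0,\dots,\hat\theta_k)$ is exact for the problem defined by $\vartheta$, and that $\hat\theta_0\in\mathcal C$. By (1), $b_{\hat\theta_x}g_x^\vartheta=b_{\hat\theta_0}$. Hence $g_x^\vartheta=g_x^{\hat\vartheta}$ for all $x$, and
$$\Phi(\vartheta)=\Phi(\hat\vartheta)\in\Phi(\mathcal C\times\Theta^k).$$
The set on the right has Hausdorff dimension at most $r+k^2<D$, so it is null. Preimages of null sets under submersions are null. This proves the first claim.

For optimality, take the maps $g\circ p_\lambda$, where $g\in\mathcal G_3$ and
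$$p_\lambda(z)=z+\sum_{j=1}^{k-3}\lambda_jz^{2j+1},\qquad\lambda_j>0 .$$
This class is analytic, and the parameter $\beta$ moves every score.

To check that no parameter is redundant, let $R(z)=|e^{iz}-w|^2$, so that $g'=(1-|w|^2)/R$. Multiplied by $R$, the derivatives of $g$ in $\beta$, $\operatorname{Re}w$ and $\operatorname{Im}w$ are
$$R(z),\qquad2(\sin z-\operatorname{Im}w),\qquad-2(\cos z-\operatorname{Re}w).$$
Because $|w|<1$, these span the same space as $1,\cos z,\sin z$. After division by $g'\circ p_\lambda$, the parameter derivatives of $g\circ p_\lambda$ therefore span the space generated by
$$1,\quad\cos p_\lambda,\quad\sin p_\lambda,\quad z^3,\ z^5,\ \dots,\ z^{2k-5}.$$
The first three functions are bounded and independent, and every nonzero combination of the others is unbounded. So the span has dimension $k$.

Let $\mathcal C=\{\beta=0,\ w=0\}$, which is $(k-3)$-rectifiable. If an exact flow uses $g\circ p_\lambda$ at input 0, compose all its maps with $g^{-1}$ on the left. The result is an exact flow from the same class whose parameter at input 0 lies in $\mathcal C$. $\square$

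**Proof of Corollary 2.9.** Consider the pairs $(\theta,\eta)$ at which $\nabla_\theta L=0$ and $\nabla^2_\theta L$ is nonsingular. By the implicit function theorem, this set is locally the graph of a $C^1$ function of $\eta$. Countably many Lipschitz graphs cover it, so its projection $\mathcal C$ onto $\Theta$ is $r$-rectifiable. The set $\mathcal C$ does not depend on $\vartheta$.

The parameter $\theta(0)$ enters the joint likelihood only through $\pi_0L(\theta(0),\eta)$. Every maximizer with a nonsingular Hessian at input 0 therefore has $\theta(0)\in\mathcal C$, and Theorem 2.8 applies. $\square$
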